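# A SHORT PROOF OF WOLKOWICZ'S THEOREM ON INFINITE SHADOW PRICES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $x$ solve a program with finite convex objective and constraint functions. Wolkowicz associated with $x$ a set of 'vital' constraints and proved that, when this set is nonempty, relaxing all of its members together (and tightening no constraint) lowers the optimal value at an infinite rate. We prove this theorem with a single convex combination, using no optimality criterion, separation theorem or auxiliary program.

## 1. *Introduction.*

We study the program

$$(P)\qquad \text{minimize } f(y)\ \text{ subject to }\ g^k(y)\le 0,\quad k\in P=\{1,\dots,m\},$$

in which $f,g^k:R^n\to R$ are convex. One may think of $f$ as a cost and of each constraint as a limit on one resource. Write $g=(g^k)$ and compare vectors componentwise. The cost of the best plan after the supplies are changed by $e\in R^m$ is given by the *perturbation function*

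$$v(e)=\inf\{f(y): g(y)\le e\}.$$

A Kuhn-Tucker vector $\lambda$ at an optimum gives $v(e)\ge v(0)-\lambda e$, so its components act as shadow prices. If there is no such vector, then increasing every supply lowers the cost at an infinite rate; see Geoffrion [4]. Wolkowicz [9, Theorem 4.1] showed that it is enough to increase the supplies in an explicit set $P_f^b(x)$, determined at an optimum $x$, provided that this set is nonempty.

The proof in [9], the only earlier one known to us, moves along a descent ray on which the constraints outside $P_f^b(x)$ continue to hold. The difficulty lies in finding the ray. This is done in [9, Proposition 3.6] by contradiction, using an auxiliary program built from support functions, a separation argument, and a chain of optimality criteria that hold without a constraint qualification.

Our aim is to show that no special ray is needed. We take *any* descent direction in the linearizing cone, and pay for its constraint violations with the slack at one fixed feasible point. The price of doing so does not depend on the direction, while the gain can be scaled up at will.

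The ingredients are old. Restoring feasibility by moving toward a Slater point is the device behind Robinson's error bound [7], and a similar tilting of directions occurs in the proof of [9, Corollary 3.2]. The comparison of a linear gain with a violation of smaller order comes from Wolkowicz's proof. What we add is the direct combination of these two ideas. For related work, see Bertsekas, Ozdaglar and Tseng [3], who use Fritz John multipliers to identify constraints worth relaxing, and Im and Wolkowicz [5], who treat linear programs without strict feasibility.

Section 2 fixes the notation. Section 3 recalls the multipliers needed for the companion result of [9] on finite shadow prices. The main theorem is proved in Section 4, independently of Section 3.

## 2. *Preliminaries.*

Let $F=\{y:g(y)\le0\}$ and fix $x\in F$. The *active set* and the *equality set* [1] are

$$P(x)=\{k: g^k(x)=0\},\qquad P^==\{k: g^k(y)=0\text{ for all }y\in F\}.$$

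For each $k\notin P^=$ choose a feasible point at which $g^k$ is negative, and let $\hat x$ be the average of these points. (If $P^==P$, let $\hat x=x$.) By convexity,

$$\hat x\in F,\qquad g^k(\hat x)<0\ \text{ for all }k\notin P^=. \tag{2.1}$$

For a convex $h:R^n\to R$, the quotient $(h(x+td)-h(x))/t$ is nondecreasing in $t>0$. As $t\downarrow0$ it has a finite limit $\nabla h(x;d)$, which is positively homogeneous in $d$ [8, Theorems 23.1 and 23.4]. We define $\nabla v(0;e)$ by the same limit. It exists in $[-\infty,\infty]$ whenever $v(0)$ is finite, since $v$ is convex [8, Theorem 23.1].

Let $D_h^<(x)$, $D_h^=(x)$ and $D_h^>(x)$ be the sets of directions $d$ for which $h(x+td)$ is, respectively, less than, equal to and greater than $h(x)$ for all small $t>0$. For $h=g^k$ we use the subscript $k$. Monotonicity of the quotient gives

$$d\in D_h^<(x)\iff\nabla h(x;d)<0, \tag{2.2}$$

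$$d\notin D_h^>(x)\ \Longrightarrow\ h(x+td)\le h(x)\ \text{ for all small }t>0. \tag{2.3}$$

The descent directions in the linearizing cone form the set

$$K(x)=\{d:\nabla f(x;d)<0,\ \ \nabla g^k(x;d)\le0\text{ for all }k\in P(x)\},$$

which is closed under multiplication by positive numbers. By (2.2), it is the set written $D_f^<(x)\cap C_{P(x)}(x)$ in [9]. The *vital* constraints [9, (2.15)] are those indexed by

$$P_f^b(x)=\{k\in P^=: K(x)\cap D_k^>(x)\neq\emptyset\}. \tag{2.4}$$

## 3. *Optimality Conditions.*

This section is used only in Theorem 4.2. Let $\partial$ denote the subdifferential, let $S^+=\{\phi:\phi d\ge0\text{ for all }d\in S\}$, and put

$$X=\{y:g^k(y)\le0\text{ for all }k\in P^=\},\qquad D=\bigcap_{k\in P^=}D_k^=(x).$$

Both sets are $R^n$ if $P^=$ is empty. The following result is known; see [1], [2] and [9, Corollary 3.1]. We include its reduction to the classical case.

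**PROPOSITION 3.1.** *Let $x$ solve* (P). *Then $D^+=(X-x)^+$. Moreover, there are $\lambda\ge0$ with $\lambda g(x)=0$, $\phi^0\in\partial f(x)$ and $\phi^k\in\partial g^k(x)$ such that*

$$\phi^0+\sum_k\lambda_k\phi^k\in D^+. \tag{3.1}$$

*Proof.* Let $y\in X$. By (2.1), convexity and continuity, $(1-t)\hat x+ty\in F$ for small $t>0$. So for $k\in P^=$,

$$0=g^k((1-t)\hat x+ty)\le t\,g^k(y)\le0 .$$

Thus these $g^k$ vanish on the convex set $X$, and $X-x\subset D$. Conversely, each $d\in D$ has a positive multiple in $X-x$. Hence $D^+=(X-x)^+$.

Now $x$ minimizes $f$ over the convex set $X$ subject to the constraints $k\notin P^=$, all of which hold strictly at $\hat x\in X$. In this situation the multiplier theorem under Slater's condition [6, Section 8.3, Theorem 1] gives $\lambda_k\ge0$, $k\notin P^=$, with $\lambda_kg^k(x)=0$, such that $x$ minimizes $f+\sum_{k\notin P^=}\lambda_kg^k$ over $X$. Set $\lambda_k=0$ for $k\in P^=$.

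The subdifferential of a sum of proper convex functions is the sum of their subdifferentials when the relative interiors of their domains meet [8, Theorem 23.8]. Apply this to $f$, the $\lambda_kg^k$, and the indicator function of $X$, whose subdifferential at $x$ is $-(X-x)^+$. This gives (3.1). □

## 4. *Pricing the 'Vital' Resources.*

Theorem 4.1 of [9] is the case of the following statement in which $e_k=1$ for all $k\in P_f^b(x)$.

**THEOREM 4.1.** *Let $x$ solve* (P), *with $P_f^b(x)\ne\emptyset$. If $e\ge0$ and $e_k>0$ for all $k\in P_f^b(x)$, then*

$$\nabla v(0;e)=-\infty .$$

*Proof.* Put $s=e-g(\hat x)\ge0$. Take any $d\in K(x)$; one exists by (2.4). We claim that

$$g(x+td)\le ts\quad\text{for all small }t>0. \tag{4.1}$$

As $t\downarrow0$, the ratio $g^k(x+td)/t$ tends to $\nabla g^k(x;d)\le0$ if $k\in P(x)$, and to $-\infty$ otherwise. This settles every $k$ with $s_k>0$. If $s_k=0$, then $g^k(\hat x)=e_k=0$, so $k\in P^=\setminus P_f^b(x)$. Hence $d\notin D_k^>(x)$, and (2.3) gives $g^k(x+td)\le0$ for small $t>0$. This proves (4.1).

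For small $t\in(0,1)$, the point

$$y_t=(1-t)(x+td)+t\hat x$$

therefore satisfies $g(y_t)\le(1-t)ts+tg(\hat x)\le te$. Consequently

$$v(te)\le f(y_t)\le(1-t)f(x+td)+tf(\hat x).$$

Subtracting $v(0)=f(x)$, dividing by $t$ and letting $t\downarrow0$, we obtain

$$\nabla v(0;e)\le\nabla f(x;d)+f(\hat x)-f(x).$$

Since $\nabla f(x;d)<0$, replacing $d$ by $Md$ and letting $M\to\infty$ completes the proof. □

*Remark 4.1.* The proof uses only the positive multiples of one direction $d\in K(x)$. So it suffices that $e\ge0$ be positive on the subset

$$U_d=\{k\in P^=: d\in D_k^>(x)\}$$

of $P_f^b(x)$. This refinement is noted in [9] for the special directions supplied by its Proposition 3.6. Here it holds for every $d\in K(x)$.

For completeness we give the companion bound [9, Theorem 4.2]. The argument is essentially the original one.

**THEOREM 4.2.** *Let $x$ solve* (P), *and let $\lambda$ be any multiplier vector as in Proposition* 3.1. *If $e_k\le0$ for all $k\in P^=$, then*

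$$\nabla v(0;e)\ge-\lambda e .$$

*Proof.* Let $t>0$ and $g(y)\le te$. Then $y\in X$, so the subgradient inequalities and Proposition 3.1 give

$$f(y)+t\lambda e\ \ge\ f(y)+\lambda g(y)\ \ge\ f(x)+\Big(\phi^0+\sum_k\lambda_k\phi^k\Big)(y-x)\ \ge\ f(x).$$

Taking the infimum over $y$ yields $v(te)-v(0)\ge-t\lambda e$. □

*Example 4.1.* This example shows the role of $\hat x$. In $R^2$, let

$$f(y)=y_1,\qquad g^1(y)=y_1^2,\qquad g^2(y)=y_1^2-y_2 .$$

Then $x=0$ is optimal and $P^==P_f^b(x)=\{1\}$. Take $e=(1,0)$ and $d=(-M,0)\in K(x)$, with $M\ge1$. Every point $x+td$, $t>0$, violates the second constraint, which has not been relaxed. With $\hat x=(0,1)$, however, the point $y_t=(-(1-t)tM,\ t)$ satisfies $g(y_t)\le te$ for $0<t\le M^{-2}$. The exact value is $v(te)=-\sqrt t$.

*Example 4.2.* Relaxing a single vital constraint need not be enough. In $R^3$, let

$$f(y)=y_1+y_2+y_3,\qquad g^1(y)=y_1^2+|y_2|,\qquad g^2(y)=y_1^2+|y_3| .$$

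Here $F=\{0\}$, and the direction $d=(-1,0,0)$ shows that $P_f^b(0)=\{1,2\}$. For $t>0$,

$$v(t,t)\le-\sqrt t,\qquad v(t,0)=v(0,t)=-t .$$

Neither constraint is redundant, since deleting either makes the program unbounded. Yet each has a finite marginal value. The closing summary of [9] says informally that each nonredundant vital constraint has an infinite marginal value. With this meaning of redundancy, that statement (which is not part of its Theorem 4.1) cannot be added to the theorem.

To summarize, at an optimum $x$ every resource outside $P^=$ has a finite shadow price. If $P_f^b(x)$ is nonempty, a joint increase of the resources in it has infinite marginal value, and so does a joint increase of those in any one set $U_d$, $d\in K(x)$.
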